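# Exact Monte Carlo: posterior simulation for elliptic inverse problems with discontinuous coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unbiased estimators for models based on differential equations are usually obtained by randomly truncating a hierarchy of discretisations. Finite variance and finite expected cost then require the hierarchy to converge faster than its cost grows. We remove this requirement for the equation $-\nabla\cdot(a\nabla p)=h$ on a cube, with a uniformly elliptic coefficient that may be discontinuous. The coefficient is accessed through local enclosures whose mean square width decays at some polynomial rate, almost uniformly over locations and scales. For any such rate, any contrast and any dimension $d\ge2$, we construct a bounded unbiased estimator of $p(x)$ whose running time, in the real-number model, has finite moments of all orders. We use it to draw the values on any dyadic grid exactly from the posterior in Bayesian level set inversion, with a Matérn prior of any smoothness and finitely many noisy point observations. The running time again has all moments, even when the interfaces are fractal. These are complexity results, and their constants are very large.

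## 1. Introduction

A Bayesian inverse problem for a partial differential equation involves two infinite objects: the unknown field and the solution of the equation. In practice both are discretised, and a Markov chain is run for finitely many steps. Agapiou, Roberts and Vollmer [1] showed how to remove the resulting bias by randomising these truncations. Their guiding example is the recovery of $a$ from noisy values of the solution of
$$-\nabla\cdot(a\nabla p)=h.\tag{1.1}$$
They treat it in one dimension, for twice differentiable coefficients. They leave the discretisation of the equation under Gaussian priors for later work, and regard exact posterior draws as generally out of reach.

We consider coefficients that jump. This case is typical of geometric inverse problems and is particularly unfavourable to discretisation. In the level set model [10, 15], the coefficient is a step function of a Gaussian field, and its interfaces are fractal if the field is rough. Working on a cube in dimension $d\ge 2$, with a fixed but arbitrary contrast, we construct:

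- a bounded unbiased estimator of $p(x)$, for any coefficient given by enclosures satisfying Assumption 2.1 (section 2);
- an exact sampler for the values on a dyadic grid under the level set posterior, for a Matérn prior of any smoothness $\nu>0$ and point observations with Gaussian noise (section 3).

Both running times have finite moments of all orders. No inequality linking dimension, smoothness and contrast is required.

### 1.1. Overview of existing results

Multilevel Monte Carlo attains root mean square error $\epsilon$ at cost $O(\epsilon^{-2})$ when the variance of the level differences decays faster than their cost grows. The same condition underlies the randomisation of Rhee and Glynn [24] and its applications to elliptic problems [1, 14, 20].

For $C^t$ coefficients with $t<1$, Teckentrup, Scheichl, Giles and Ullmann [26] obtain variance exponents below $4t$, whereas the cost exponent is at least $d$. Jumps are studied in [3, 26]. They can make matters much worse: even for a checkerboard, the Hölder exponent of $p$ can tend to zero as the contrast grows [17]. Blanchet, Li and Li [5] obtain the canonical rate in all dimensions for parabolic equations with a twice differentiable random drift.

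Random walk methods avoid global meshes. They have been developed for variable coefficients [9, 25] and, with approximate rules at regular interfaces, for discontinuous media [18]. We know of no published unbiased estimator with finite variance and finite expected cost that covers either of our two settings.

### 1.2. Main idea

Take a linear functional of $\nabla p$ supported on a small cube. A finite element computation around the cube rewrites it as an explicit term plus similar functionals on other cubes. We follow one of these at random. This is the von Neumann–Ulam scheme [11] combined with a deterministic solve, as in [13]. The difficulty is to make the total weight smaller than one.

Near a jump, $a$ is not a small perturbation of a constant at any scale. Refinement by a factor $N$ only gives a residual of order $N^{-c}$ in $L^2$, where $c$ may be tiny. To sample from this residual we need computable bounds on the local energies of $p$ that add up with almost no loss.

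These come from Lemma 5.1. The norms of the maps which restrict the gradients of $a$-harmonic functions to $N^d$ subcubes are square summable, *with a bound independent of $N$*. The loss is therefore a constant for each factor $N$ in scale, and any $c>0$ beats it. The proof of that lemma is a trace argument of Li [19]. Compactness of such restrictions also underlies the deterministic methods of [2, 4].

The sampler uses the Bernoulli factory of Nacu and Peres [22], the first-index device of Karp, Luby and Madras [16], and record-breakers [6]. Our test on conditional means follows the treatment of fractional Brownian motion by Chen, Dong and Ni [8].

### 1.3. Notation

We count real operations. Arithmetic, comparisons, integer parts, elementary functions, and the normal distribution function and its inverse cost one unit each. So do a uniform random number and an evaluation of $h$ or of the prior covariance. A bound on $\|h\|_\infty$ is known.

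We write $\|\cdot\|_q$ for $L^q$ norms of functions and of random variables, and $kQ$ for the concentric dilate of a cube $Q$. *Multiaffine* means of degree at most one in each variable.

### 1.4. Organisation of the paper

Sections 2 and 3 contain the results and the algorithms, and section 4 discusses their limitations. The proofs are in section 5. The classical results that we quote are stated in section 6.

## 2. Unbiased estimation for elliptic equations with discontinuous coefficients

### 2.1. Setup

Let $d\ge2$. Let $a$ be a measurable, $\mathbb Z^d$-periodic field of symmetric matrices with $I\le a\le\Lambda I$. Let $h$ be bounded and periodic with mean zero, and let $\xi\in\mathbb R^d$. We denote by $p$ the weak solution of (1.1) for which $p(x)-\xi\cdot x$ is periodic and $\int_{[0,1]^d}p=0$. It is continuous.

The algorithm sees $a$ only through the following information.

**Assumption 2.1.** For each dyadic cube $Q$ of side $2^{-i}\le1$ we can obtain, at cost $i+1$, a matrix $a_Q$ and a number $\varepsilon_Q\in[0,\Lambda]$. These *enclosures* are periodic and have two properties.

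i. We have $|a-a_Q|\le\varepsilon_Q$ almost everywhere on $Q$, and $\varepsilon_{Q'}\le\varepsilon_Q$ if $Q'\subset Q$.

ii. There is a known $s\in(0,1]$ such that, for every $\gamma>0$ and some $K_\gamma\ge1$,
$$\operatorname*{avg}_{Q'}\varepsilon_{Q'}^2\le K_\gamma\, r^{-\gamma}\eta^{2s}\,\varepsilon_Q^2.\tag{2.1}$$
Here $Q$ is any dyadic cube of side $r\le1$, the number $\eta\le1$ is any power of two, and $Q'$ ranges over the dyadic subcubes of $Q$ of side $\eta r$.

The constants $K_\gamma$ need not be known.

**Example 2.2.** Suppose that $a$ is Hölder continuous with exponent $t$ between finitely many Lipschitz interfaces, and that we can test whether a cube meets an interface. Set $\varepsilon_Q=\Lambda$ if it does and $\varepsilon_Q=\min(\Lambda,Cr^t)$ otherwise. Let $a_Q$ be the value at the centre. A fraction $O(\eta)$ of the subcubes meets an interface, so (2.1) holds with $s=\min(t,1/2)$. Fractal examples appear in section 3.

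### 2.2. Main result

**Theorem 2.3.** *For all $d\ge2$, $\Lambda\ge1$ and $s\in(0,1]$ there are constants $B,C'$ and an algorithm with the following properties. Under Assumption 2.1, given $x\in[0,1]^d$, it returns $Z$ with*
$$\mathbb EZ=p(x),\qquad |Z|\le B(\|h\|_\infty+|\xi|).$$
*For every $q\ge1$ there are $\gamma>0$ and $C_q$, depending only on $q,d,\Lambda,s$, such that its running time $T$ satisfies*
$$\|T\|_q\le C_qK_\gamma^{C'}.$$
*The same holds for each component of the mean flux $\int_{[0,1]^d}a\nabla p$.*

**Remark 2.4.** The theorem covers the homogeneous Dirichlet problem on $(0,1)^d$ with a scalar coefficient. Reflect $a$ evenly, reflect $h$ and $p$ oddly in each coordinate, and rescale the period to one. With $h=0$, the statement about the flux gives unbiased estimates of the effective conductivity.

### 2.3. Construction of the estimator

We use constants $A,\theta,n_0$ and a power of two $N$. They depend only on $d,\Lambda,s$ and are chosen in section 5.1. The cubes of *level* $j\ge0$ are $N^{-j}(z+[0,1]^d)$, $z\in\mathbb Z^d$. Each has $N^d$ children.

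**Atoms.** An *atom* on $Q$ is a pair $f=(\alpha,\beta)$ of vector fields which vanish outside $Q$ and are multiaffine on each child $c$ of $Q$. Its value $\langle f\rangle$ and its size $[f]$ are defined by
$$\langle f\rangle=\int(\alpha+a\beta)\cdot\nabla p,\qquad [f]^2=\sum_c\int_c\Big(|\alpha+a_c\beta|^2+\varepsilon_c^2|\beta|^2\Big).$$
The size is a computable seminorm, and $\|\alpha+a\beta\|_2\le\sqrt2\,[f]$.

**Decompositions.** Let $Q$ have level $j$. If $j\ge1$, let $P$ be its parent and put $P^+=5P$. If $j=0$, put $P=Q$ and let $P^+$ be $Q$ with opposite faces identified. For a cube $R$, let $k(R)$ be the level of $R$ minus that of $P$.

The *resolution* of $Q$ is the least $n\ge n_0$ such that every cube $c\subset P^+$ of level $j+1$ satisfies
$$\operatorname*{avg}_{c'}\varepsilon_{c'}^2\le N^{-sn}\varepsilon_c^2,\tag{2.2}$$
where $c'$ ranges over the subcubes of $c$ of level $j+1+n$. It is finite by (2.1). Put $j^*=j+1+(d+3)n$.

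A *decomposition* of an atom $f=(\alpha,\beta)$ on $Q$ is a pair of identities
$$\alpha=W+\sum_R\alpha_R,\qquad \beta=\nabla v+\sum_R\beta_R,\tag{2.3}$$
in which:

- $f_R=(\alpha_R,\beta_R)$ is an atom on $R$, where $R\subset P^+$ ranges over the cubes with $k(R)\ge0$ and level below $j^*$;
- $v$ and $W$ are multiaffine on the cubes of level $j^*$, $v$ is continuous, and $\nabla\cdot W=0$ in distributions;
- $v$ and $W$ are supported in $5P$ if $j\ge1$, and are periodic with $\int v=0$ if $j=0$.

Equation (1.1) gives the exact identity
$$\langle f\rangle=H+\sum_R\langle f_R\rangle,\qquad H=\int hv+\xi\cdot\int W.\tag{2.4}$$
For $j\ge1$ we have $\int W=0$, because $W$ is divergence-free with compact support.

The *price* of the decomposition is $\big(\sum_R\theta^{2k(R)}[f_R]^2\big)^{1/2}$. Minimising it is a finite least squares problem with linear constraints. The squared minimal price is a quadratic form in $f$, which can be computed by Gaussian elimination.

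Let $\kappa(Q)$ be the least number of the form $2^iN^{-d/2}$, $i\ge0$, such that every atom $f$ on $Q$ has a decomposition of price at most $\kappa(Q)[f]$. It is found by testing quadratic forms for nonnegativity.

**Weights.** For cubes of the same level, let $\operatorname{dist}$ be the sup-norm distance between their centres divided by their side. Set $\omega=1$ at level zero, and recursively
$$\omega^*(P)=\max_{P'}2^{-\operatorname{dist}(P,P')}\omega(P'),\qquad \omega(Q)=A\,\kappa(Q)\,\omega^*(P).\tag{2.5}$$
Here $P'$ has the same level as $P$, and $Q$ is a child of $P$. An atom on $Q$ is *normalised* if $\omega(Q)[f]=1$.

> **Algorithm 1.** *Unbiased estimation of $\langle f\rangle$ for a normalised atom $f$.*
>
> 1. Compute a cheapest decomposition of $f$. Put $\pi_R=\omega(R)[f_R]$ and $\pi_0=1-\sum_R\pi_R$.
> 2. With probability $\pi_R$, replace $f$ by $f_R/\pi_R$ and go to step 1.
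> 3. With the remaining probability $\pi_0$, stop. Write $v=\sum_zv_z\phi_z$, where the $\phi_z$ are the nodal hat functions scaled to be probability densities. Draw $z$ with probability proportional to $|v_z|$, and draw $X\sim\phi_z$. Return $\hat H/\pi_0$, where
> $$\hat H=\operatorname{sign}(v_z)\,h(X)\sum_{z'}|v_{z'}|+\xi\cdot\int W.$$
> The first term is zero if $v=0$.

## 3. Exact simulation for level set inversion with Matérn priors

### 3.1. Setup

Let $D=(0,1)^d$ with $d\ge 2$. Let $\mu_0$ be the law on $C(\bar D)$ of the centred stationary Gaussian field with spectral density proportional to $(\tau^2+|w|^2)^{-\nu-d/2}$, where $\nu,\tau>0$.

Fix thresholds $b_1<\dots<b_L$, and assign a positive number to each of the $L+1$ intervals that they determine. Let $a(u)(x)$ be the number assigned to the interval containing $u(x)$. After rescaling $h$, these numbers lie in $[1,\Lambda]$.

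For a coefficient $a$, let $p_a\in H_0^1(D)$ solve (1.1), where $h$ is bounded. We observe $p_{a(u)}$ at points $x_1,\dots,x_J\in D$ with independent standard Gaussian errors. The posterior is
$$\frac{d\mu^y}{d\mu_0}(u)\propto e^{-\Phi(a(u))},\qquad \Phi(a)=\frac12\sum_{l=1}^J\big(y_l-p_a(x_l)\big)^2.$$

### 3.2. Main results

**Theorem 3.1.** *In the setting of subsection 3.1, fix a dyadic grid $\mathcal G=2^{-i_0}\mathbb Z^d\cap\bar D$ and points $z_1,\dots,z_k\in D$, not necessarily distinct. There is an algorithm whose running time has finite moments of all orders and whose output has the law of $(u|_{\mathcal G},Z_1,\dots,Z_k)$, where:*

*i. $u\sim\mu^y$;*

*ii. given $u$, the $Z_l$ are independent, are bounded by a deterministic constant, and have means $p_{a(u)}(z_l)$.*

The grid only specifies what is reported. Neither the prior nor the equation is discretised in the definition of $\mu^y$.

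**Corollary 3.2.** *Suppose that $F$ can be evaluated at unit cost and that $F(u|_{\mathcal G})\in L^2(\mu^y)$. Then the posterior expectation of $F(u|_{\mathcal G})\prod_lp_{a(u)}(z_l)$ has an unbiased estimator with finite variance, whose running time has all moments. Root mean square error $\epsilon$ is attained at expected cost $O(\epsilon^{-2})$.*

Indeed, it suffices to average independent copies of $F(u|_{\mathcal G})\prod_lZ_l$. The corollary includes the posterior probability that a grid point lies in a given phase, and all mixed moments of point values of the solution. Taking $J=0$ gives prior expectations.

### 3.3. Construction of the sampler

Fix an integer $k_*\ge2\nu+d$. On each dyadic cube of side $2^{-i}$, let $I_iu$ be the tensor interpolant of $u$ of degree $k_*$ in each variable, at equispaced nodes. We say that these nodes have *generation* $i$, and we put $I_{-1}=0$. For a node $x$ of generation $i$, define
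$$\zeta_{i,x}=\frac{u(x)-I_{i-1}u(x)}{C_3\,2^{-\nu i}}.$$
By (5.7) below, $C_3$ can be chosen so that all these variables have variance at most one. Enumerate them by generation as $\zeta_1,\zeta_2,\dots$. If $\zeta_\lambda$ has generation $i$, then $\log(\lambda+2)\asymp i+1$.

Let $q_\lambda=1/(\lambda(\lambda+1))$ for $\lambda\ge1$. Let $t_\lambda=A_1\log(\lambda+2)$, with $A_1\ge2$ so large that
$$2e^{-t_\lambda^2/8}\le q_\lambda\quad\text{for all }\lambda.\tag{3.1}$$
Put $\Omega_0=\emptyset$ and, for $m\ge1$,
$$\Omega_m=\{u:|\zeta_\lambda|\le mt_\lambda\text{ for all }\lambda\}.$$
By a union bound, $m(u)=\min\{m:u\in\Omega_m\}$ has all moments under $\mu_0$. Summing the differences $I_{i'}u-I_{i'-1}u=I_{i'}(u-I_{i'-1}u)$ over $i'>i$ gives
$$\|u-I_iu\|_\infty\le m(u)\delta_i,\qquad\delta_i=C_4(i+1)2^{-\nu i}.\tag{3.2}$$

Given a guess $m$, say that a closed dyadic cube of side $2^{-i}$ *passes* if $|I_iu-b_l|>m\delta_i$ throughout the cube, for every $l$. The degree is fixed, so by quantifier elimination this test takes a bounded number of operations.

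If $Q$ or one of its dyadic ancestors passes, let $a_Q$ be the phase value of the interpolant on the largest such cube, and put $\varepsilon_Q=0$. Otherwise put $a_Q=1$ and $\varepsilon_Q=\Lambda$. Lemma 5.5 shows that these are enclosures of a coefficient $a^m$, defined almost everywhere, whether or not the guess is right. By (3.2), $a^m=a(u)$ when $u\in\Omega_m$.

The field is simulated only where needed. To *reveal* a node is to draw the value of $u$ there from its Gaussian conditional law given what has been drawn so far. To reveal $\zeta_\lambda$ is to reveal the nodes that it involves.

> **Algorithm 2.** *Exact posterior simulation.* Repeat independent trials until one is not rejected.
>
> 1. With probability $1/2$, set $m=1$ and go to step 2. Otherwise draw $m-1$ and $\lambda$ independently from $(q_\lambda)$, and let $E_{m,\lambda}=\{|\zeta_\lambda|>(m-1)t_\lambda\}$. Reject with probability $1-\mu_0(E_{m,\lambda})/(q_{m-1}q_\lambda)$. Draw $\zeta_\lambda$ conditionally on $E_{m,\lambda}$ and reveal $\zeta_1,\dots,\zeta_\lambda$. Reject if $E_{m,\lambda'}$ occurs for some $\lambda'<\lambda$.
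> 2. Reject with probability $1-e^{-1-\Phi(a^m)}$.
> 3. Reveal $u|_{\mathcal G}$. Generate $Z_1,\dots,Z_k$ by applying Theorem 2.3 to $a^m$.
> 4. Reject with the conditional probability of $\Omega_m^c$ given the revealed values. Otherwise return the results of step 3.

The probabilities in steps 2 and 4 are never computed. The corresponding coins are constructed in section 5.2.

## 4. Conclusion and future directions

For equation (1.1) under Assumption 2.1, slow convergence of discretisations prevents neither unbiased estimation nor the canonical Monte Carlo rate. For the Matérn level set model it does not prevent exact posterior simulation either.

The algorithms are not practical as they stand. The branching factor $N$ depends on the De Giorgi and Meyers exponents and is very large at high contrast. Algorithm 2 accepts with probability $\mathbb E_{\mu_0}[e^{-\Phi}]/(2e)$, which is small for informative data. We have assumed exact arithmetic and have treated only the cube.

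Two questions seem natural. The first is whether the weights (2.5) can be replaced by inexpensive a posteriori error indicators. The second is whether finite expected cost is still possible when (2.1) holds only for the unit cube, with no uniformity over smaller cubes.

## 5. Proofs

### 5.1. Proofs of the results in section 2

In this subsection $C,C_1,C_2$ depend only on $d$ and $\Lambda$. In particular, they do not depend on $A,\theta,N$ or $n_0$. Constants $C_N$ may also depend on $s$ and $N$. We choose the parameters in the order $A,\theta,N,n_0$.

Rescale so that the parent $P$ has side one. Let $\mathcal H$ be the space of $w\in L^2(3P)\cap H^1_{\rm loc}$ with $\nabla\cdot(a\nabla w)=0$ in the interior of $3P$. By Caccioppoli's inequality it is closed in $L^2(3P)$. For a child $Q$ of $P$, put
$$\rho(Q)=\sup\{\|\nabla w\|_{L^2(Q)}:w\in\mathcal H,\ \|w\|_2\le1\}.$$

**Lemma 5.1.** *We have $\sum_Q\rho(Q)^2\le C$, where the sum is over the children of $P$. Moreover $\rho(Q)\le CN^{1-d/2-\sigma}$, with $\sigma$ as in (R1).*

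*Proof.* Let $(w_i)$ be an orthonormal basis of $\mathcal H$. By (R1), evaluation at $x\in2P$ has norm at most $C$ on $\mathcal H$, so $\sum_iw_i(x)^2\le C$ there. The Cauchy–Schwarz and Caccioppoli inequalities give
$$\sum_Q\rho(Q)^2\le\sum_Q\sum_i\|\nabla w_i\|^2_{L^2(Q)}=\sum_i\|\nabla w_i\|_{L^2(P)}^2\le C\int_{2P}\sum_iw_i^2\le C.$$
For the second claim, apply Caccioppoli's inequality on $2Q$. There the oscillation of $w$ is at most $CN^{-\sigma}\|w\|_2$. ∎

**Lemma 5.2.** *Let $\theta\ge4$. If $N$ is large enough, and then $n_0$ is large enough, we have $\kappa=N^{-d/2}$ at level zero. Moreover, the children $Q$ of any cube satisfy*
$$\sum_Q\kappa(Q)^2\le C,\qquad N^{-d/2}\le\kappa(Q)\le CN^{1-d/2-\sigma}.\tag{5.1}$$

*Proof.* First let $Q$ have level $j\ge1$, and rescale as above. We show that every atom $f=(\alpha,\beta)$ with $[f]=1$ has a decomposition of price at most $C\rho(Q)+N^{-d/2}$. The bound extends to all atoms by homogeneity and continuity, and (5.1) then follows from Lemma 5.1.

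Let $n$ be the resolution of $Q$ and put $\eta=N^{-n}$. Let $\bar a$ and $\varepsilon$ be the step functions given by the enclosures at level $j+1+n$, and put $\bar f=\alpha+\bar a\beta$.

On a child $c$ of $Q$ we have $|\bar a-a_c|\le2\varepsilon_c$, so $\|\bar f\|_2\le3$. By equivalence of norms on multiaffine functions, $\bar f$ and its gradient are bounded by $C_N$ on each cube of level $j+1+n$. The same equivalence and (2.2) give
$$\|\varepsilon\beta\|_2+\|\varepsilon\|_{L^2(5P)}\le C\eta^{s/2}.\tag{5.2}$$

*Step 1: an exact splitting.* The functional $w\mapsto\int\bar f\cdot\nabla w$ has norm at most $3\rho(Q)$ on $\mathcal H$. Let $\psi\in\mathcal H$ represent it. Constants belong to $\mathcal H$, so $\int\psi=0$. By (R3) there is a vector field $g$ on $3P$ with
$$\int g\cdot\nabla\phi=\int\psi\phi\quad\text{for all }\phi\in H^1(3P),\qquad\|g\|_{H^1(3P)}\le C\rho(Q).$$
Let $v_0\in H_0^1(3P)$ solve $\nabla\cdot(a\nabla v_0)=\nabla\cdot(\bar f-g)$, and put $W_0=\bar f-g-a\nabla v_0$.

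By construction, $W_0$ is orthogonal to $\nabla H_0^1(3P)$. It is also orthogonal to $\nabla\phi$ for every $a$-harmonic $\phi\in H^1(3P)$. Indeed, $\int(\bar f-g)\cdot\nabla\phi=0$ by the choice of $\psi$, and $\int a\nabla v_0\cdot\nabla\phi=0$ by the symmetry of $a$.

These two classes of functions span $H^1(3P)$. After extension by zero we therefore have, on all of $\mathbb R^d$,
$$\bar f=a\nabla v_0+W_0+g,\qquad\nabla\cdot W_0=0.$$
By (R2) and the Sobolev embedding, $\|\nabla v_0\|_t+\|g\|_t\le C_N$ for some $t=t(d,\Lambda)>2$.

*Step 2: discretisation.* In the rest of this proof $c>0$ denotes an exponent depending only on $d,\Lambda,s$. Let $\varphi$ be a standard mollifier of radius $\eta^2$. A shift by $|z|\le\eta^2$ moves at most a fraction $C_N\eta$ of the points into a different cube of level $j+1+n$. Together with (5.2), this gives
$$\|a(\cdot+z)-a\|_{L^1(3P)}+\|\bar f-\bar f*\varphi\|_2\le C_N\eta^c.$$
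Since $a$ is bounded and $\nabla v_0\in L^t$, Hölder's inequality yields
$$\|(a\nabla v_0)*\varphi-a\nabla(v_0*\varphi)\|_2\le\sup_{|z|\le\eta^2}\|(a-a(\cdot+z))\nabla v_0\|_2\le C_N\eta^c.$$
Also $\|g-g*\varphi\|_2\le C_N\eta^c$. Here we use the $H^1$ bound away from the boundary of $3P$ and the $L^t$ bound near it.

Let $v$ be the multiaffine nodal interpolant of $v_0*\varphi$ at level $j^*$. Let $W$ be the lowest order Raviart–Thomas interpolant of $W_0*\varphi$ at that level. This means that on each cube $W_i$ is an affine function of $x_i$ alone, and $W$ has the same flux as $W_0*\varphi$ through every face. Hence $\nabla\cdot W=0$. Both $v$ and $W$ are supported in $5P$.

The first derivatives of $\nabla v_0*\varphi$ and $W_0*\varphi$ are bounded by $C\|\nabla\varphi\|_2\le C\eta^{-d-2}$, and the mesh size is at most $\eta^{d+3}$. Therefore
$$\|\nabla v-\nabla v_0*\varphi\|_\infty+\|W-W_0*\varphi\|_\infty\le C\eta.$$
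In particular $\|\nabla v\|_t\le C_N$. Convolving the splitting of step 1 with $\varphi$ and collecting these bounds, we obtain
$$\|\alpha+a\beta-a\nabla v-W-g\|_2+\|\varepsilon(\beta-\nabla v)\|_2\le C_N\eta^c.\tag{5.3}$$
For the second term we used (5.2), the bound $\varepsilon\le\Lambda$ and Hölder's inequality.

*Step 3: the atoms.* Let $E_kg$ be obtained by averaging $g$ over the cubes $R$ with $k(R)=k$. The finest cubes have $k(R)=\ell$, where $\ell=2+(d+3)n$. Poincaré's inequality gives $\|g-E_kg\|_2\le C\rho(Q)N^{-k}$.

Put $g_0=E_1g$ and $g_k=E_{k+1}g-E_kg$ for $1\le k<\ell$. The restrictions of $(g_k,0)$ to the cubes with $k(R)=k$ are atoms. If $N\ge2\theta$, their total price is at most
$$\sum_k\theta^k\|g_k\|_2\le C\rho(Q)\sum_k(\theta/N)^k\le C\rho(Q).$$

To complete (2.3), restrict the pair $(\alpha',\beta')=(\alpha-W-E_\ell g,\ \beta-\nabla v)$ to the cubes with $k(R)=\ell-1$. The enclosures on the finest cubes have width at most $\varepsilon$. The square root of the sum of the squared sizes of these atoms is therefore at most
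$$\|\alpha'+a\beta'\|_2+2\|\varepsilon\beta'\|_2\le C_N\eta^c,$$
by (5.3). Their price is at most $C_N\theta(\theta^{d+3}N^{-c})^n$. Choose $N$ with $N^c\ge2\theta^{d+3}$. Then this price is below $N^{-d/2}$ once $n_0$ is large.

At level zero, take $g=0$ and let $v_0$ solve the periodic problem with right-hand side $\nabla\cdot\bar f$. Steps 2 and 3 apply on the torus, with $\ell=1+(d+3)n$. Only the last group of atoms remains, so the price is at most $N^{-d/2}$. ∎

By (2.5) and (5.1), with $A\ge1$, every cube of level $j$ satisfies
$$N^{-jd/2}\le\omega(Q)\le\omega^*(Q)\le(CAN^{1-d/2-\sigma})^j.\tag{5.4}$$

**Lemma 5.3.** *There is $C_1\ge1$ such that, if $A\ge8C_1$, $\theta=4C_1A$, and $N,n_0$ are large enough, then a cheapest decomposition of a normalised atom satisfies*
$$\sum_R2^{k(R)}\pi_R\le\tfrac14.$$

*Proof.* Rescale and translate so that $P$ has side one and centre zero. Let $x_R$ be the centre of $R$. Define
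$$S_k=\sum_{k(R)=k}8^{-|x_R|_\infty}\omega(R)^2,$$
where the sum runs over all such cubes in $\mathbb R^d$. Define $S_k^*$ in the same way with $\omega^*$ in place of $\omega$.

For $k(R)=0$ we have $\omega^*(R)\le2^{\operatorname{dist}(R,P)}\omega^*(P)$. Hence $S_0\le S_0^*\le C\omega^*(P)^2$. By (2.5) and (5.1), $S_{k+1}\le CA^2S_k^*$.

For cubes $R,R'$ with $k(R)=k(R')=k\ge1$, and $N\ge4$, we have
$$\omega^*(R)^2\le\sum_{R'}4^{-\operatorname{dist}(R,R')}\omega(R')^2,\qquad 8^{-|x_R|_\infty}\le2^{\operatorname{dist}(R,R')}8^{-|x_{R'}|_\infty}.$$
Summing over $R$ gives $S_k^*\le CS_k$. By induction,
$$\Big(\sum_{R\subset P^+,\,k(R)=k}\omega(R)^2\Big)^{1/2}\le C_1(C_1A)^k\omega^*(P).$$

The Cauchy–Schwarz inequality at each level now gives
$$\sum_R2^{k(R)}\omega(R)[f_R]\le C_1\omega^*(P)\kappa(Q)[f]\sum_{k\ge0}\Big(\frac{2C_1A}{\theta}\Big)^k=2C_1\omega^*(P)\kappa(Q)[f].$$
For a normalised atom the right-hand side equals $2C_1/A$ if $j\ge1$, and $2C_1N^{-d/2}$ if $j=0$. Both are at most $1/4$. ∎

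The next lemma shows that the weights dominate the local energies of the true solution.

**Lemma 5.4.** *For normalised atoms, $|\hat H|\le C_N(\|h\|_\infty+|\xi|)$. If $A$ and $N$ exceed a constant depending only on $d,\Lambda$, then $\langle f\rangle$ is bounded over all normalised atoms.*

*Proof.* Let $f$ be an atom on a cube $Q$ of side $r=N^{-j}$, and take a cheapest decomposition. Put $F=\sum_R(\alpha_R+a\beta_R)$. Summing over levels gives $\|F\|_2\le2\kappa(Q)[f]$.

We have $a\nabla v+W=\alpha+a\beta-F$. Testing against $\nabla v$, and using $\kappa\le C$, gives $\|\nabla v\|_2+\|W\|_2\le C[f]$. By Poincaré's inequality and (5.4),
$$\sum_z|v_z|\le C\|v\|_1\le C_Nr^{d/2}[f]\le C_N\omega(Q)[f].$$
The term $\xi\cdot\int W$ occurs only at level zero, where $\omega=1$. This proves the first claim.

For the second, define
$$X_j=\max_Q\frac{\|\nabla p\|_{L^2(Q)}}{\omega^*(Q)},\qquad Y_j=\sup_f|\langle f\rangle|,$$
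over cubes and normalised atoms of level $j$. Both are finite by periodicity. For $j\ge1$, identity (2.4) reads $\langle f\rangle=H+\int F\cdot\nabla p$. Since $\|\nabla p\|_{L^2(5P)}\le CX_{j-1}\omega^*(P)$, we get
$$Y_j\le C_N\|h\|_\infty+(C/A)X_{j-1}.\tag{5.5}$$

Conversely, let $\bar p$ be the mean of $p$ on $3Q$. Caccioppoli's inequality gives
$$\|\nabla p\|_{L^2(Q)}\le Cr^{-1}\|p-\bar p\|_{L^2(3Q)}+Cr^{1+d/2}\|h\|_\infty.$$
Apply (R3) on $3Q$ with $\psi$ proportional to $p-\bar p$. This gives $r^{-1}\|p-\bar p\|_{L^2(3Q)}=\int g\cdot\nabla p$ for a field $g$ with $\|g\|_2+r\|\nabla g\|_2\le C$.

Averaging $g$ over cubes of level $j+1$ produces $3^d$ atoms of level $j$ and size at most $C$. The error is at most $C/N$ in $L^2$. The values of $\omega^*$ on neighbouring cubes differ by a factor of at most two, so
$$X_j\le C\big(Y_j+X_j/N+\|h\|_\infty\big).$$
For large $N$ the middle term can be absorbed. Substituting into (5.5) gives $Y_j\le C_N\|h\|_\infty+(C_2/A)Y_{j-1}$. Hence $\sup_jY_j<\infty$ if $A\ge2C_2$. ∎

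*Proof of Theorem 2.3.* Fix the parameters so that the lemmas apply and $CAN^{-\sigma}\le1/4$, with $C$ as in (5.4). From now on, constants may depend on all these parameters.

*Unbiasedness.* By Lemma 5.3, $\pi_0\ge3/4$. By Lemma 5.4, the output of Algorithm 1 is bounded. Since $\mathbb E\hat H=H$, we can iterate (2.4) $i$ times. This expresses $\langle f\rangle$ as the expected output on the event of stopping within $i$ steps, plus a remainder of modulus at most $4^{-i}\sup_jY_j$. Thus the algorithm is unbiased.

A component of the mean flux is the value of an atom $(0,e)$ on the unit cube, where $e$ is a coordinate vector. This atom has size at most $C$.

For $p(x)$, take nested cubes $Q_j\ni x$ of level $j$, with $Q_0=[0,1]^d$. Let $\alpha_j$ be a Raviart–Thomas field on the children of $Q_j$, with no flux through $\partial Q_j$, such that
$$-\nabla\cdot\alpha_j=\frac{1_{Q_{j+1}}}{|Q_{j+1}|}-\frac{1_{Q_j}}{|Q_j|}.$$
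Such a field is obtained by routing the flux along a spanning tree of the children. Put $f_j=(\alpha_j,0)$. Then $\langle f_j\rangle$ is the mean of $p$ on $Q_{j+1}$ minus its mean on $Q_j$. By continuity, $p(x)=\sum_j\langle f_j\rangle$.

Scaling gives $[f_j]\le C_NN^{j(d/2-1)}$, so $\omega(Q_j)[f_j]\le C_N4^{-j}$ by (5.4). Draw $j$ with probability $3\cdot4^{-j-1}$ and run Algorithm 1 on the normalisation of $f_j$. Multiply the output by $\omega(Q_j)[f_j]/(3\cdot4^{-j-1})$. The result is bounded and has mean $p(x)$.

*Running time.* Let $L_i$ be the level after $i$ moves, with $2^{L_i}=0$ once the algorithm has stopped. A move to $R$ raises the level by at most $k(R)$. Lemma 5.3 therefore gives $\mathbb E2^{L_i}\le C4^{-i}$, and so
$$\mathbb P(L_i=j)\le C4^{-i}2^{-j}.$$

Let $\gamma\le1$ and put $M_j=K_\gamma N^{\gamma j}$. By (2.1), the resolution of a cube of level $j$ satisfies $N^n\lesssim M_j^{1/s}$. Its least squares problem, and the number $\kappa$, can thus be computed in time polynomial in $(j+1)M_j$.

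By (5.4), the maximum defining $\omega^*$ at level $j$ is attained within distance $O(j)$. Distances shrink by a factor $N$ on passing to parents. One weight at level $j$ therefore requires $O((j+1)^{d+1})$ values of $\kappa$, all at levels at most $j$.

A step from level $j$ requires polynomially many weights at levels below $j^*$. Moreover $j^*-j\lesssim1+\log M_j$ and $M_{j^*}\lesssim M_j^{1+(d+3)/s}$. The step therefore costs $O\big(((j+1)M_j)^{C'}\big)$, with $C'$ independent of $\gamma$. By Minkowski's inequality,
$$\|T\|_q\lesssim K_\gamma^{C'}\sum_{i,j\ge0}(j+1)^{C'}N^{C'\gamma j}\,(4^{-i}2^{-j})^{1/q}.$$
The sum converges when $N^{C'\gamma}<2^{1/q}$. ∎

### 5.2. Proofs of the results in section 3

Constants may now depend on the model, but not on $m$ or $u$.

Let $\varpi$ be a finitely supported signed measure. The form of the spectral density and the Cauchy–Schwarz inequality give
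$$|\varpi(F)|\le C\operatorname{sd}(\varpi(u))\,\|F\|_{H^{\nu+d/2}(\mathbb R^d)}.$$
Suppose that $x$ is at distance at least $R\le1$ from the rest of the support. Taking for $F$ a bump of height one and radius $R$ around $x$, we obtain
$$|\varpi(\{x\})|\le CR^{-\nu}\operatorname{sd}(\varpi(u)).\tag{5.6}$$
In particular, given values at distance at least $R$ from $x$, the conditional standard deviation of $u(x)$ is at least $R^\nu/C$. This is local nondeterminism [23].

For $i\ge1$, the functional $u(x)-I_{i-1}u(x)$ is a measure of bounded mass on a cube of side $2^{1-i}$. It annihilates polynomials of degree $k_*$, so its Fourier transform is bounded by $C\min(1,|2^{-i}w|^{k_*+1})$. Integrating this bound and its square against $|w|^{-2\nu-d}$ gives
$$\operatorname{Var}\big(u(x)-I_{i-1}u(x)\big)+\sup_z\big|\operatorname{Cov}\big(u(x)-I_{i-1}u(x),u(z)\big)\big|\le C4^{-\nu i}.\tag{5.7}$$
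The case $i=0$ is immediate.

**Lemma 5.5.** *There is $s=s(d,\nu)>0$ such that, for $\mu_0$-almost every $u$ and every $m$, the enclosures of subsection 3.3 satisfy Assumption 2.1 for a coefficient $a^m$. We may take $K_\gamma=mK'_\gamma(u)$, where $K'_\gamma$ has all moments under $\mu_0$.*

*Proof.* It suffices to treat one threshold $b$. For a dyadic cube $Q$ of side $r$, let $Y(Q,t)$ be the fraction of $Q$ on which $|u-b|\le tr^\nu$. Put $\vartheta=\min(1,1/\nu)$.

For $x_1,\dots,x_n\in Q$, let $R_l=\min(r,\min_{l'<l}|x_l-x_{l'}|)$. By successive conditioning and (5.6), the probability that $|u(x_l)-b|\le tr^\nu$ for all $l$ is at most
$$\prod_l\min\big(1,Ct(r/R_l)^\nu\big)\le\prod_l Ct^\vartheta\, r/R_l.$$
Since $d\ge2$, the average of $r/R_l$ over $x_l\in Q$ is at most $Cn$. Hence $\mathbb EY(Q,t)^n\le C_nt^{\vartheta n}$.

Define
$$K=1+\sup_{Q,\ t=1,\frac12,\frac14,\dots}Y(Q,t)\,r^{\gamma/2}t^{-\vartheta/2}.$$
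Bounding the $n$th power of the supremum by the sum of the $n$th powers shows that $\mathbb EK^n<\infty$ for $n>2d/\gamma$. Thus $K$ has all moments, and
$$Y(Q,t)\le2Kr^{-\gamma/2}t^{\vartheta/2}\quad\text{for all }Q\text{ and }t>0.\tag{5.8}$$

Now let $r=2^{-i}$, $\eta=2^{-k}$ and $i'=i+\lfloor k/2\rfloor$. Let $Q'\subset Q$ be a dyadic cube of side $\eta r$ which does not pass because of $b$. Let $Q''$ be its ancestor of side $2^{-i'}$. Let $F$ be the polynomial $I_{i'}u-b$ on $Q''$, and put $S=\sup_{Q''}|F|$.

By (3.2), some point of $Q'$ satisfies $|F|\le\Delta$, where $\Delta=C(m+m(u))\delta_{i'}$. By (R4), $|F|\le\Delta+C\eta^{1/2}S$ throughout $Q'$. Consequently
$$Q'\subset\{|u-b|\le3\Delta\}\cup\{x\in Q'':|F(x)|<2C\eta^{1/2}S\}.$$
By (R4) again, the second set occupies at most a fraction $C\eta^{1/(2dk_*)}$ of $Q''$. For the first set we use (5.8) together with
$$\Delta r^{-\nu}\le C(m+m(u))(i+k+1)\eta^{\nu/2}\le C_\gamma\,m\,m(u)\,r^{-\gamma/2}\eta^{\nu/4}.$$
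The fraction of subcubes which do not pass is therefore at most $C_\gamma\,m\,m(u)Kr^{-\gamma}\eta^{2s}$, where
$$2s=\min\big(\vartheta\nu/8,\ 1/(2dk_*)\big).$$

This proves (2.1) when $\varepsilon_Q=\Lambda$. When $\varepsilon_Q=0$, both sides of (2.1) vanish. The bound also shows that almost every point lies in a cube which passes. Define $a^m$ at that point by the largest such cube. Assumption 2.1.i then holds by construction.

After the reflection of Remark 2.4, we give the whole period cell the enclosure $(1,\Lambda)$. This changes $K_\gamma$ by a constant factor. ∎

Step 4 of Algorithm 2 concerns infinitely many variables. The next lemma shows that only polynomially many of them can have a large conditional mean.

Let $\mathcal X$ be a finite set of nodes of generations at most $G$, and let $\Sigma$ be the covariance matrix of $u|_{\mathcal X}$. Put $\chi^2=u|_{\mathcal X}^{\top}\Sigma^{-1}u|_{\mathcal X}$.

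**Lemma 5.6.** *In time polynomial in $|\mathcal X|$, $G$ and $\chi$, one can list a set of indices outside which $|\mathbb E[\zeta_\lambda\mid u|_{\mathcal X}]|\le1$.*

*Proof.* We may assume that $\mathcal X$ is nonempty. Let $\varpi$ be the measure on $\mathcal X$ with weights $\Sigma^{-1}u|_{\mathcal X}$. Regarded as a fixed linear functional, it has standard deviation $\chi$ under $\mu_0$. The conditional mean equals $\varpi(F_\lambda)$, where $F_\lambda(z)=\operatorname{Cov}(\zeta_\lambda,u(z))$.

Let $\zeta_\lambda=\zeta_{i,x}$. The nodes of $\mathcal X$ are separated by at least $2^{-G}/k_*$. Hence (5.6) and (5.7) give
$$|\varpi(F_\lambda)|\le C\chi|\mathcal X|2^{\nu(G-i)}.$$
This disposes of all generations above $G+C\log(2+\chi|\mathcal X|)$.

Next, let $R$ be the distance from $x$ to $\mathcal X$, and suppose that $R\ge C2^{-i}$ with $C$ large. Taylor's theorem and (R5) show that, for $|z-x|\ge R/2$ and $l\ge0$,
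$$|\nabla^lF_\lambda(z)|\le C_l\,2^{-i(k_*+1-\nu)}|z-x|^{2\nu-k_*-1-l}.$$
Multiply $F_\lambda$ by a smooth cutoff which vanishes on $B(x,R/2)$ and equals one outside $B(x,R)$. The product $\tilde F$ satisfies $\varpi(\tilde F)=\varpi(F_\lambda)$ and
$$\|\tilde F\|_{H^l}\le C_l\,2^{-i(k_*+1-\nu)}R^{2\nu-k_*-1-l+d/2}.$$
This holds for integers $l$ by integration, and for real $l\ge0$ by interpolation. Taking $l=\nu+d/2$ gives
$$|\varpi(F_\lambda)|\le C\chi\,(2^{-i}/R)^{k_*+1-\nu}\le C\chi\,2^{-i}/R.$$
In each remaining generation it therefore suffices to list the nodes within distance $C(1+\chi)2^{-i}$ of $\mathcal X$. There are at most $C|\mathcal X|(1+\chi)^d$ of them. ∎

*Proof of Theorem 3.1.* We construct the two coins, identify the law of the output, and then bound the running time.

*The coin in step 2.* Apply Theorem 2.3 to $a^m$, twice independently at each observation point, to obtain estimates $G_l$ and $G_l'$. Then
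$$\hat\Phi=\tfrac12\sum_l(y_l-G_l)(y_l-G_l')$$
has mean $\Phi=\Phi(a^m)\ge0$. It satisfies $|\hat\Phi|\le B_1-2$ for a constant $B_1$ that does not depend on $u$ or $m$.

Declare heads with probability $(B_1-1-\hat\Phi)/(2B_1)$. This gives a coin whose success probability is $\frac12(1-(1+\Phi)/B_1)$, which is bounded away from $0$ and $1/2$. Double this probability by (R6).

Now flip a $\operatorname{Poisson}(B_1)$ number of the doubled coins. They all show heads with probability $e^{-1-\Phi}$. The number of calls to Theorem 2.3 has all moments, uniformly in $u$ and $m$.

*The coin in step 4.* Call $\lambda$ an *exceedance* if $|\zeta_\lambda|>mt_\lambda$. Write $\mathcal F$ for the information currently revealed.

(a) For $n=0,1,2,\dots$, reveal $\zeta_1,\dots,\zeta_n$. Reject if there is an exceedance among them. Otherwise go to (b) if
$$|\mathbb E[\zeta_\lambda\mid\mathcal F]|\le t_\lambda/2\quad\text{for all }\lambda>n.\tag{5.9}$$
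Since $t_\lambda\ge2$, this is a finite test by Lemma 5.6.

(b) Draw $\lambda$ from $(q_\lambda)$. Accept if $\lambda\le n$. Otherwise accept with probability $1-\mathbb P(|\zeta_\lambda|>mt_\lambda\mid\mathcal F)/q_\lambda$. In the remaining case, draw $\zeta_\lambda$ conditionally on being an exceedance, and reveal $\zeta_{n+1},\dots,\zeta_\lambda$. Reject if and only if $\lambda$ is the first exceedance.

Conditional variances are at most one. By (5.9) and (3.1), the conditional probability in (b) is at most $2e^{-t_\lambda^2/8}\le q_\lambda$, so (b) is well defined. It rejects with probability
$$\sum_{\lambda>n}\mathbb P(\lambda\text{ is the first exceedance}\mid\mathcal F)=\mathbb P(\Omega_m^c\mid\mathcal F).$$
We show below that (a) terminates. The tower property then gives the probability required in step 4.

*The law of the output.* Since $t_\lambda\ge2$, inequality (3.1) gives
$$\mu_0(E_{m,\lambda})\le2e^{-(m-1)^2t_\lambda^2/2}\le q_\lambda e^{-3(m-1)^2/2}\le q_\lambda q_{m-1},$$
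so step 1 is well defined. If $m\ge2$ and $u\notin\Omega_{m-1}$, there is exactly one first index $\lambda$ for which $E_{m,\lambda}$ occurs. Hence, for every $m\ge1$, a trial survives step 1 with label $m$ and field in $du$ with probability $\frac12 1_{\Omega_{m-1}^c}(u)\mu_0(du)$.

The output is determined before step 4. Its joint law with the event of acceptance is therefore unchanged if that step is replaced by the test $u\in\Omega_m$. On $\Omega_m$ we have $a^m=a(u)$. The accepted fields thus have the sub-probability law
$$\frac1{2e}\sum_{m\ge1}1_{\Omega_m\setminus\Omega_{m-1}}(u)\,e^{-\Phi(a(u))}\mu_0(du)=\frac1{2e}e^{-\Phi(a(u))}\mu_0(du).$$
This proves i. Step 3 uses fresh randomness, so ii follows from Theorem 2.3.

*Running time.* We use the following consequence of the Minkowski and Markov inequalities. Suppose that $\{\mathsf N\ge i\}$ is determined before $T_i$ is generated, and that $T_i$ has conditional $L^q$ norm at most $t$. Then
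$$\Big\|\sum_{i\le\mathsf N}T_i\Big\|_q\le t\sum_{i\ge1}\mathbb P(\mathsf N\ge i)^{1/q}\le2t\|\mathsf N\|_{2q}.\tag{5.10}$$

Fix $m$ and $\lambda$. Consider a run in which $\zeta_\lambda$ is drawn without conditioning, so that $u\sim\mu_0$, and in which steps 1 and 2 never reject. Let $T_{m,\lambda}$ be its duration.

By Theorem 2.3, Lemma 5.5 and (5.10), each moment of the time charged to steps 2 and 3 is bounded by a polynomial in $m$. An enclosure on a cube of side $2^{-i}$ is charged $i+1$ and reveals $O(i+1)$ nodes. The same moment bounds therefore hold for the number and the largest generation of the nodes revealed in these steps.

By Jensen's inequality, any conditional mean of $\zeta_{\lambda'}$ is sub-Gaussian with variance parameter one. Hence (a) continues beyond stage $n$ with probability at most $\sum_{\lambda'>n}2e^{-t_{\lambda'}^2/8}$. This decays faster than any power of $n$.

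In (b), the proposed index $\lambda'$ can be decoded in time $O(\log\lambda')$, which has all moments. The variables up to $\lambda'$ are then revealed only with probability at most $2e^{-t_{\lambda'}^2/8}$.

Until the end of (a), $\chi^2$ is the sum of the squared standardised innovations of the revealed nodes. Each innovation is conditionally standard normal, so (5.10) bounds the moments of $\chi$. Gaussian conditioning and the tests (5.9) take time polynomial in the quantities just bounded. It follows that
$$\mathbb ET_{m,\lambda}^{2q}\le C_q(m\lambda)^{C_q}.$$

In an actual trial, the first rejection test in step 1 takes time $O(\log(m\lambda))$, which has all moments. The pair $(m,\lambda)$ is selected and survives that test with probability $\frac12\mu_0(E_{m,\lambda})$. The run is then conditioned on $E_{m,\lambda}$. The $q$th moment of the duration of a trial is consequently bounded by a constant times
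$$1+\mathbb ET_{1,1}^q+\sum_{m\ge2,\ \lambda\ge1}\mathbb E\big[1_{E_{m,\lambda}}T_{m,\lambda}^q\big]\lesssim1+\sum_{m\ge2,\ \lambda\ge1}e^{-(m-1)^2t_\lambda^2/4}(m\lambda)^{C_q}<\infty.$$
The number of trials is geometric. A last application of (5.10) completes the proof. ∎

## 6. Appendix: quoted results

In (R1) and (R2), $a$ is measurable and symmetric with $I\le a\le\Lambda I$, and the constants depend only on $d$ and $\Lambda$.

**(R1) Interior estimates** [12, Chapter 8]. There is $\sigma\in(0,1)$ such that, for a unit cube $P$, every solution of $\nabla\cdot(a\nabla w)=0$ in $3P$ satisfies $\|w\|_{C^\sigma(2P)}\le C\|w\|_{L^2(3P)}$. Solutions of (1.1) with bounded $h$ are continuous. For a cube $Q$ of side $r$ and any constant $c$, they satisfy Caccioppoli's inequality
$$\|\nabla p\|_{L^2(Q)}\le Cr^{-1}\|p-c\|_{L^2(2Q)}+Cr^{1+d/2}\|h\|_\infty.$$

**(R2) Meyers' estimate** [21]. There is $t_0>2$ such that, for $2\le t\le t_0$, the solution of $\nabla\cdot(a\nabla v)=\nabla\cdot F$ satisfies $\|\nabla v\|_t\le C\|F\|_t$. This holds on the torus and, by reflection, on a cube with zero boundary values.

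**(R3) The Neumann problem on a cube.** Let $\psi\in L^2$ have mean zero on a cube of side $r$. There is a vector field $g$ with $\int g\cdot\nabla\phi=\int\psi\phi$ for all $\phi\in H^1$, and $r^{-1}\|g\|_2+\|\nabla g\|_2\le C\|\psi\|_2$. This follows by expanding $\psi$ in a cosine series.

**(R4) The Markov and Remez inequalities** [7]. Let $F$ be a polynomial of total degree at most $k$ on a cube of side $r$, and put $S=\sup|F|$. Then $|\nabla F|\le CS/r$ on the cube. The set $\{|F|<tS\}$ occupies at most a fraction $Ct^{1/k}$ of the cube. Here $C=C(d,k)$.

**(R5) The Matérn covariance.** For every integer $k>2\nu$ and $z\ne0$, the covariance function satisfies $|\nabla^k\mathcal C(z)|\le C_k|z|^{2\nu-k}$. This follows from $\mathcal C(z)\propto|z|^\nu K_\nu(\tau|z|)$ and the expansions of the Bessel function $K_\nu$ at zero and infinity.

**(R6) Doubling a coin** [22]. For each $\epsilon>0$ there is an algorithm which turns independent coins with unknown success probability $\pi\in[\epsilon,1/2-\epsilon]$ into a coin with success probability $2\pi$. The number of coins used has exponential tails, uniformly in $\pi$. The remaining work is polynomial in that number.
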